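# A Short Proof of the Preference Guarantee for Restricted Pessimistic Nash Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Fisch, Dann and Agarwal (2025) showed that a policy trained pessimistically against opponents covered by the preference data beats each such opponent with probability at least $\frac12-2\sqrt{C\varepsilon}$. Their proof passes through an equilibrium of the true preference game and a Hellinger-distance estimate. We give a direct proof that needs neither and invokes no minimax, separation or fixed-point theorem. It consists of one inequality for pairs of covered policies and one descent step. The same argument improves the bound to $\frac12-\frac12\sqrt{C\varepsilon}$, where the constant is optimal, and applies to the KL-regularized objective.

## 1. Introduction

Reinforcement learning from human feedback (RLHF) with general preferences can be posed as a game between two policies (Munos et al., 2023; Swamy et al., 2024). When the preference function is learned from a fixed dataset, the learner may exploit its errors. Pessimism counters this by scoring each policy under the least favorable preference function consistent with the data. The standard guarantees for this approach need the data to cover every unilateral deviation from an equilibrium (Cui & Du, 2022; Ye et al., 2024).

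Gupta et al. (2025) avoid that requirement by allowing only covered opponents. Their main theoretical result, Lemma 3.2 of their paper, says that the resulting policy nearly ties or beats all of these opponents. Their proof argues that the covered set is convex and takes a minimax equilibrium of the true game on it. It then compares that equilibrium with the learned policy through two worst-case opponents, and bounds the error by way of Hellinger distance. We know of no other proof.

Pessimism destroys the symmetry of the game, which is why their argument returns to the true preferences. We observe that enough symmetry survives to work with the pessimistic game directly. Our contributions are as follows:

1. We prove the guarantee from first principles, with no equilibrium as comparator and no convexity of the covered set. The complete proof is Appendix B. Its descent step adapts an idea of Brown & von Neumann (1950).
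2. We obtain an error term four times smaller, for every regularization strength $\beta\ge0$.
3. We show by example that this error term cannot be improved under the same hypotheses.

## 2. Background

As in Gupta et al. (2025), responses come from a finite set $\mathcal Y$, and contexts $x\sim\mathcal D$ are drawn from a finite dataset. A policy assigns a distribution on $\mathcal Y$ to each context, and policies are mixed context by context. We fix a policy class $\Pi$, a sampling policy $\pi_{\rm data}$ and a reference policy $\pi_{\rm ref}$.

**Preference functions.** A preference function has values $p(x,y,y')\in[0,1]$ with $p(x,y,y')+p(x,y',y)=1$. Let $\mathbb E_{\pi,\pi'}$ denote expectation over $x\sim\mathcal D$ and independent $y\sim\pi(\cdot|x)$, $y'\sim\pi'(\cdot|x)$. Abbreviate $\mathbb E_{\rm data}=\mathbb E_{\pi_{\rm data},\pi_{\rm data}}$. The win rate $p(\pi,\pi')=\mathbb E_{\pi,\pi'}[p]$ is affine in each policy, and $p(\pi,\pi')+p(\pi',\pi)=1$.

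**The preference game.** For $\beta\ge0$, the payoff is

$$J(\pi,\pi',p)=p(\pi,\pi')-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})+\beta\,\mathrm{KL}(\pi'\|\pi_{\rm ref}),$$

with the divergences averaged over contexts. If $\beta>0$, we take $\pi_{\rm ref}$ to have full support, so that $J$ is finite. The payoff is continuous and concave in $\pi$.

**Uncertainty about preferences.** The learner has a set $\mathcal P$ of preference functions that contains the true one, $p^\star$. Its width on the data is at most $\varepsilon$:

$$\mathbb E_{\rm data}|p_1-p_2|\le\varepsilon\qquad\text{for all }p_1,p_2\in\mathcal P.\tag{1}$$

Nothing else about $\mathcal P$ is needed.

## 3. Pessimism against Covered Opponents

We first recall the estimator, then state its guarantee and discuss the hypotheses.

**The restricted pessimistic Nash policy.** The opponent is limited by the following condition of Gupta et al. (2025).

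**Definition 3.1 (Covered policy set).** A nonempty set $K\subseteq\Pi$ is *covered with constant $C$* if, for all $q,q'\in K$ and $p_1,p_2\in\mathcal P$,

$$\mathbb E_{q,q'}(p_1-p_2)^2\le C\,\mathbb E_{\rm data}(p_1-p_2)^2.\tag{2}$$

Their set $\Pi(\pi_{\rm data},C)$ is such a $K$. A condition on pairs need not single out one set, so we allow any. The restricted pessimistic Nash policy is

$$\hat\pi\in\operatorname*{arg\,max}_{\pi\in\Pi}\ \inf_{q\in K}\ \inf_{p\in\mathcal P}J(\pi,q,p).\tag{3}$$

**Lemma 3.2 (Preference guarantee).** *Let $K$ be covered with constant $C$. Suppose $\Pi$ contains all finite mixtures of policies in $K$, as it does when $\Pi$ or $K$ is convex. Then, for every $\beta\ge0$ and every $\pi\in K$,*

$$J(\hat\pi,\pi,p^\star)\ \ge\ \frac12-\frac12\sqrt{C\varepsilon}.$$

*In particular, for $\beta=0$,*

$$p^\star(\hat\pi,\pi)\ \ge\ \frac12-\frac12\sqrt{C\varepsilon}\ \ge\ \frac12-2\sqrt{C\varepsilon}.$$

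The proof is in Appendix B. The last bound is the result of Gupta et al. Their statement leaves two conditions implicit: their proof uses convexity of $\Pi$, and it works with the unregularized payoff. Appendix D shows that their conclusion can fail without either one.

**Why a direct argument works.** When two covered policies meet, their pessimistic scores add up to at least $1-\sqrt{C\varepsilon}$. A mixture of covered policies therefore scores at least half of that, on average, against its own components. Now suppose a policy falls short of this level against some opponents. Mix those opponents in proportion to the shortfalls, and move the policy slightly toward the mixture. The sum of squared shortfalls decreases, so its minimum must be zero.

Some existence argument of this kind is unavoidable. With $\beta=0$, $\mathcal P=\{p^\star\}$ and $K$ the set of all policies, the lemma says that every symmetric zero-sum matrix game has a strategy guaranteeing a draw. That statement is equivalent to the minimax theorem (Gale et al., 1950). The earlier proof takes it as an input, whereas ours yields it as a special case.

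**Optimality of the constant.** No rule that sees only $\mathcal P$ and $K$ can do better in general.

**Lemma 3.3 (Tightness).** *Let $\beta=0$ and $\delta\in(0,1]$. For every integer $n\ge2/\delta$ there is an instance satisfying (1) and (2), with $C\ge1$, $\pi_{\rm data}\in K$ and $\sqrt{C\varepsilon}=\delta$, in which every policy $\pi$ satisfies*

$$\min_{q\in K}\min_{p\in\mathcal P}p(\pi,q)\le\frac12-\frac\delta2\Big(1-\frac1n\Big).$$

Appendix C gives the construction. Any member of $\mathcal P$ may play the role of $p^\star$ without changing $\hat\pi$, so the factor $\frac12$ multiplying $\sqrt{C\varepsilon}$ cannot be lowered. This concerns the hypotheses of Lemma 3.2 and is not a sample-complexity lower bound.

## 4. Conclusion

The guarantee for the restricted pessimistic Nash policy rests on two properties of the pessimistic payoff. It is concave in the learner's policy, and it is nearly constant-sum on covered pairs. Using these directly removes the auxiliary equilibrium, gives the optimal constant, and handles KL regularization with no further work.

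## Impact Statement

This paper simplifies and sharpens an existing guarantee. It concerns the exact objective (3) and makes no claim about the approximations used to train language models.

## References

Ahmed, S., Ghosh, D., Tang, D., Wang, Y., Velasquez, A., and Wang, Y. Robust Nash alignment under preference uncertainty. arXiv:2610.00715, 2026.

Blum, E. and Oettli, W. From optimization and variational inequalities to equilibrium problems. *The Mathematics Student*, 63:123–145, 1994.

Brown, G. W. and von Neumann, J. Solutions of games by differential equations. In *Contributions to the Theory of Games I*, pp. 73–79. Princeton, 1950.

Cui, Q. and Du, S. S. When are offline two-player zero-sum Markov games solvable? *NeurIPS*, 2022.

Gale, D., Kuhn, H. W., and Tucker, A. W. On symmetric games. In *Contributions to the Theory of Games I*, pp. 81–87. Princeton, 1950.

Gupta, D., Fisch, A., Dann, C., and Agarwal, A. Mitigating preference hacking in policy optimization with pessimism. arXiv:2503.06810, 2025.

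Khalaf, H., Wang, S. L., Halpern, D., Shapira, I., Calmon, F. du Pin, and Procaccia, A. D. Robust AI evaluation through maximal lotteries. arXiv:2602.21297, 2026.

Lassonde, M. Convex KKM maps, monotone operators and Minty variational inequalities. arXiv:1503.06363, 2015.

Minty, G. J. On the simultaneous solution of a certain system of linear inequalities. *Proceedings of the AMS*, 13:11–12, 1962.

Munos, R. et al. Nash learning from human feedback. arXiv:2312.00886, 2023.

Swamy, G., Dann, C., Kidambi, R., Wu, Z. S., and Agarwal, A. A minimaximalist approach to reinforcement learning from human feedback. *ICML*, 2024.

von Stengel, B. Zero-sum games and linear programming duality. arXiv:2205.11196, 2022.

Ye, C., Xiong, W., Zhang, Y., Dong, H., Jiang, N., and Zhang, T. Online iterative reinforcement learning from human feedback with general preference model. arXiv:2402.07314, 2024.

## Appendix A. Extended Literature Review

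The closest work is Gupta et al. (2025), to whom the coverage condition, the estimator and the original guarantee are due. Our use of Cauchy–Schwarz followed by coverage is also theirs. Replacing their Hellinger estimate by $d^2\le|d|$ would already reduce their constant from $2$ to $1$, but would leave the equilibrium argument in place. The further reduction to $\frac12$ comes from charging the error once per pair of policies, and so only half to each.

Related max-min objectives have been studied since. Khalaf et al. (2026) develop axiomatic and computational properties of lotteries that are robust to a set of preference matrices. Ahmed et al. (2026) give an algorithm for a KL-regularized version and use its optimal value as a performance certificate. Both objectives let the opponent range over all mixed strategies.

The existence mechanism in our proof is classical. Brown & von Neumann (1950) solved skew-symmetric games by a differential equation. It moves toward strategies in proportion to their positive excess payoffs, and it decreases the sum of the squared excesses. We use that potential and that direction, taking a single step from a minimizer. Abstractly, the descent step is an existence result of the kind known for monotone operators and bifunctions (Minty, 1962; Blum & Oettli, 1994; Lassonde, 2015). See von Stengel (2022) for other elementary routes to the minimax theorem. We invoke none of these results. Our contribution is to recognize this structure in the pessimistic payoff, and the short proof and sharp bound that follow.

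## Appendix B. Proof of Lemma 3.2

Put $\theta=\frac12(1-\sqrt{C\varepsilon})$, and define

$$L(\pi,q)=\inf_{p\in\mathcal P}J(\pi,q,p),\qquad V(\pi)=\inf_{q\in K}L(\pi,q).$$

As an infimum of concave functions, $L(\cdot,q)$ is concave. Both $L(\cdot,q)$ and $V$ are continuous, since the maps $p(\cdot,q)$ share a Lipschitz constant. Because $p^\star\in\mathcal P$, we have $J(\hat\pi,\pi,p^\star)\ge V(\hat\pi)$ for all $\pi\in K$. It suffices to show that $V(\hat\pi)\ge\theta$.

**Pairs of covered policies.** Let $q,q'\in K$ and $p_1,p_2\in\mathcal P$, and set $d=p_1-p_2$. In the sum below the KL terms cancel. By Cauchy–Schwarz, then (2), then $d^2\le|d|$ and (1),

$$J(q,q',p_1)+J(q',q,p_2)=1+\mathbb E_{q,q'}[d]\ \ge\ 1-\sqrt{C\,\mathbb E_{\rm data}[d^2]}\ \ge\ 2\theta.$$

Thus $L(q,q')+L(q',q)\ge2\theta$. For any mixture $\bar q=\sum_i w_iq_i$ of policies $q_i\in K$, concavity and pairing $(i,j)$ with $(j,i)$ give

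$$\sum_j w_jL(\bar q,q_j)\ \ge\ \sum_{i,j}w_iw_jL(q_i,q_j)\ \ge\ \theta.\tag{4}$$

**One descent step.** Suppose $V(\hat\pi)<\theta$, and let $S$ be the closed convex hull of $K$, which is compact. By (3) and continuity, $V\le V(\hat\pi)<\theta$ on $S$. So the open sets $\{\pi:L(\pi,q)<\theta\}$, $q\in K$, cover $S$. Choose a finite subcover, given by $q_1,\dots,q_n$. The shortfall vector

$$s(\pi)=\big(\theta-L(\pi,q_j)\big)_{j=1}^n$$

then has a nonzero positive part $s(\pi)_+$ at every $\pi\in S$.

Let $\pi_0$ minimize the Euclidean norm $\|s(\pi)_+\|$ over $S$, and put $u=s(\pi_0)_+\ne0$. Let $\bar q$ be the mixture of the $q_j$ with weights proportional to $u_j$, and put $v=s(\bar q)$. Inequality (4) says that $\langle u,v\rangle\le0$.

For $t\in(0,1)$, the policy $\pi_t=(1-t)\pi_0+t\bar q$ lies in $S$. By concavity, $s(\pi_t)\le(1-t)u+tv$ in each coordinate. Hence

$$\|s(\pi_t)_+\|^2\ \le\ \|(1-t)u+tv\|^2\ \le\ (1-t)^2\|u\|^2+t^2\|v\|^2.$$

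The right side is less than $\|u\|^2$ for small $t>0$, contradicting the choice of $\pi_0$. ∎

## Appendix C. Proof of Lemma 3.3

Take a single context and $\mathcal Y=\{a_1,\dots,a_n,b_0,\dots,b_n\}$, and let $\Pi$ consist of all policies. Let $\pi_{\rm data}$ be uniform on the $b$'s. Identifying responses with point masses, set $K=\{a_1,\dots,a_n,\pi_{\rm data}\}$. Define $\mathcal P=\{p_1,\dots,p_n\}$ by

$$p_i(a_i,a_k)=\tfrac{1+\delta}{2}\ \ (k\ne i),\qquad p_i(a_k,b_l)=1,\qquad p_i(b_k,b_0)=\mathbf 1\{k=i\}\ \ (k\ge1).$$

Reversed pairs take the complementary values, and all remaining entries are $\frac12$.

**Checking the hypotheses.** Fix $i\ne j$ and let $d=p_i-p_j$. On pairs of $b$'s, $d$ equals $\pm1$ at exactly four ordered pairs and vanishes elsewhere. Therefore

$$\mathbb E_{\rm data}|d|=\mathbb E_{\rm data}[d^2]=\frac{4}{(n+1)^2}=:\varepsilon.$$

Put $C=\delta^2/\varepsilon$, which is at least $1$. Condition (2) holds in each of the three cases:

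- For $(a_k,a_l)$, we have $d^2\le\delta^2=C\varepsilon$.
- For $a_k$ against $\pi_{\rm data}$, in either order, $d$ vanishes.
- For $(\pi_{\rm data},\pi_{\rm data})$, it follows from $C\ge1$.

**Bounding the value.** Given $\pi$, choose $i$ with $\pi(a_i)\le1/n$. Every $y\ne a_i$ has $p_i(y,a_i)\le\frac{1-\delta}2$, so

$$p_i(\pi,a_i)\le\frac{1-\delta}2+\frac\delta2\,\pi(a_i)\le\frac12-\frac\delta2\Big(1-\frac1n\Big).\qquad∎$$

The bound persists if $K$ is enlarged to a maximal covered set.

## Appendix D. Role of the Assumptions

**Mixtures are needed.** Let $\beta=0$ and $\mathcal P=\{p^\star\}$, where $p^\star$ is rock-paper-scissors. Let $\Pi=K$ consist of the three deterministic policies. Then $\varepsilon=0$, yet each policy loses with probability one to a member of $K$.

**Regularization must appear in the conclusion.** Let $\mathcal Y=\{a,b\}$ and $\mathcal P=\{p^\star\}$ with $p^\star(a,b)=1$. Take $\pi_{\rm ref}$ uniform and $\Pi=K=\Delta(\mathcal Y)$. Again $\varepsilon=0$, and $p^\star(\pi,q)=\frac12+\frac12(\pi(a)-q(a))$. For $\beta>0$, the solution of (3) has $\hat\pi(a)=(1+e^{-1/(2\beta)})^{-1}<1$. Hence $p^\star(\hat\pi,a)<\frac12$.

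**Arbitrary context distributions.** For $\beta=0$, the proof also works when contexts follow any distribution $\rho$. Take $S$ to be the closed convex hull of $K$ in $L^2(\rho;\mathbb R^{\mathcal Y})$, which is weakly compact. The function $V$ is still continuous in norm. Each $L(\cdot,q)$ is an infimum of bounded linear functionals, so it is weakly upper semicontinuous. This supplies both the finite subcover and the minimizer $\pi_0$.

**Larger uncertainty sets.** Suppose $\mathcal P$ contains $[0,1]$-valued functions that violate $p(x,y,y')+p(x,y',y)=1$, while $p^\star$ satisfies it. The estimate on $d$ in Appendix B, applied to $d=p-p^\star$, gives $L(q,q')\ge J(q,q',p^\star)-\sqrt{C\varepsilon}$ on $K$. So $L(q,q')+L(q',q)\ge2\theta$ holds with $\theta=\frac12-\sqrt{C\varepsilon}$. The rest of the proof is unchanged, and the resulting bound still implies that of Gupta et al. (2025).
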